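# Spurious Shooting Extremals and Fractional Sensitivity at Boundary Arcs of a State Constraint of Order at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** For optimal control problems with a scalar control and a scalar state constraint of order $q\ge3$, the shooting mapping is singular at solutions with a boundary arc. We determine what the shooting equations yield after a perturbation $\mu$ of the data, and how far this is from the optimum. The data are smooth. The reference solution has finitely many junctions and satisfies convexity, regularity, strict complementarity, reducibility and second-order sufficient conditions. The shooting equations stay solvable for all small $\mu$. Suppose that certain linear forms in $\mu$, one for each entry and exit point, are all comparable to $|\mu|$. Then the nearby zero is unique, has an invertible Jacobian and passes every sign test, but it is not an extremal. Its cost exceeds the local optimal value by an amount of exact order $|\mu|^{2+1/q}$. The optimal control has layers of width $|\mu|^{1/q}$, whose profile depends only on $q$ and a sign, and its boundary arcs shrink at both ends by an amount of that order. The value function has a term of order $2+1/q$ with universal coefficients, which we compute for $q=3$.

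**Key-words:** Optimal control, higher order state constraints, shooting algorithm, spurious solutions, sensitivity analysis, boundary layers.

## 1 Introduction

An indirect method for a state constrained problem starts from a guessed sequence of arcs. It solves finitely many equations for the initial costate, the junction times and the jumps of the costate. These shooting equations, which go back to Bryson, Denham and Dreyfus [7], retain only part of Pontryagin's principle. The remaining conditions [12, 14, 4] are checked once a zero has been found. For constraints of order one or two they are inequalities. At a boundary arc of order $q\ge3$, some of them are equalities.

Bonnans and Hermant [4] proved that, at a regular and strictly complementary local solution, the shooting Jacobian is invertible exactly when the second-order sufficient condition holds and there is no boundary arc of order $q\ge3$. See [5] for several constraints and [2] for control-affine problems. They also gave regular boundary arcs of every order. They recalled from Robbins [15] that such an arc may become preceded by infinitely many touch points when the initial state changes. Their sensitivity analysis, like that of Malanowski and Maurer [13], does not cover these arcs, and their formula for the derivative of a junction time becomes a division by zero. Approaches that avoid shooting give Lipschitz and Hölder estimates for constraints of order one and two [9, 11]. They also give abstract criteria for first derivatives of solutions and second-order expansions of the value [6, 8]. The effects studied here appear beyond those orders of expansion.

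We ask whether the singular shooting equations still have a solution after a perturbation $\mu$, and how that solution compares with the optimum. Under assumptions (A0)–(A4) below, they always have one. Let $m$ be the largest odd integer not exceeding $q$. At each entry or exit point the equations reduce, to leading order, to $c\sigma^m+b(\mu)=0$. Here $\sigma$ is the displacement of the junction and $b$ is linear. When all the forms $b$ are comparable to $|\mu|$, the resulting trajectory is feasible and is a regular zero, but it is not an extremal.

The optimal solutions are governed instead by an obstacle problem on the real line, which depends only on $q$ and on the sign of $b(\mu)$. It gives the first nonsmooth term of the value function, the shape of the control near the junctions, and the exact error of the shooting algorithm. It also shows that the true boundary arc shrinks for both signs of $b(\mu)$, whereas shooting predicts that it grows for one of them. For even $q$, shooting also predicts the wrong exponent. We know of no earlier description of these zeros or of these asymptotics.

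The expansion of the value follows the general scheme of development by $\Gamma$-convergence [1]. The persistence of boundary arcs uses an energy argument in the spirit of Bernis [3]. The explicit profile for $q=3$ is built on the self-similar trajectory of Robbins [15].

Section 2 gives the assumptions and rewrites the shooting equations. Section 3 describes their zeros. Section 4 treats the optimal solutions and compares the two.

## 2 Junction Conditions and Shooting Equations

Let $\mu$ be a finite dimensional parameter close to $0$. We study

$$
(\mathcal P^\mu)\qquad
\begin{aligned}
&\min_u\ J^\mu(u):=\int_0^T\ell(u,y,\mu)\,dt+\phi(y(T),\mu),\\
&\dot y=f(u,y,\mu),\quad y(0)=y_0(\mu),\quad g(y(t),\mu)\le0\ \text{ on }[0,T].
\end{aligned}
$$

The control $u\in L^\infty(0,T)$ and the function $g$ are scalar, and $y(t)\in\mathbb R^n$. Put $g^{(0)}=g$, and $g^{(j+1)}=g^{(j)}_yf$ as long as $g^{(j)}$ does not depend on $u$. We often omit the argument $\mu$.

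**Assumptions.** Let $H=\ell+pf$. Fix a Pontryagin extremal $(\bar u,\bar y)$ of $(\mathcal P^0)$, with costate $\bar p$ and multiplier $\eta\ge0$.

**(A0)** The data are $C^\infty$. For some $q\ge3$ and all $\mu$, the functions $g^{(0)},\dots,g^{(q-1)}$ do not depend on $u$.

**(A1)** At $\mu=0$, both $H_{uu}(u,\bar y(t),\bar p(t^\pm))$ and $|g_u^{(q)}(u,\bar y(t))|$ have a positive lower bound over $u\in\mathbb R$ and $t\in[0,T]$.

**(A2)** The contact set lies in $(0,T)$. It is the disjoint union of $N\ge1$ boundary arcs $[\tau_1,\tau_2],\dots,[\tau_{2N-1},\tau_{2N}]$, whose union is denoted by $I$, and of a finite set $\mathcal T$ of touch points.

By [4, Props. 2.1 and 2.2], $\bar u$ is continuous, it is smooth on each arc, and

$$
d\eta=\rho\,\mathbf 1_I\,dt+\sum_{i=1}^{2N}\nu_i\delta_{\tau_i}+\sum_{\tau\in\mathcal T}\nu_\tau\delta_\tau ,
$$

with $\rho$ smooth on $I$, and with $\nu_i=0$ if $q$ is odd.

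**(A3)** We have $\rho>0$ on the closed set $I$, and $\nu_i>0$ for all $i$ if $q$ is even. For $\tau\in\mathcal T$, we have $\nu_\tau>0$ and $g^{(2)}(\bar y(\tau))<0$.

**(A4)** Let $\mathcal J(u)=J^0(u)+\int g(y)\,d\eta$. For every nonzero $\delta u\in L^2$ whose linearized state $z$ satisfies $g_yz=0$ on $I\cup\mathcal T$,

$$
D^2\mathcal J(\bar u)(\delta u,\delta u)-\sum_{\tau\in\mathcal T}\nu_\tau\frac{(g_y^{(1)}z(\tau))^2}{g^{(2)}(\bar y(\tau))}>0 .
$$

Condition (A4) is the no-gap sufficient condition of [4, Th. 3.3].

**Notations.** Let $\omega_i=1$ at entry points and $\omega_i=-1$ at exit points. Near $\tau_i$ we use the coordinate $s=\omega_i(t-\tau_i)$, so that the boundary arc lies on the side $s>0$. For a function $k$ of time we write $k_i(s)=k(\tau_i+\omega_is)$. Along the reference solution put

$$
a=H_{uu}/(g_u^{(q)})^2,\qquad a_i=a(\tau_i),\qquad \gamma_i=\rho(\tau_i)/a_i ,
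$$

$$
(m,c_i)=\Big(q,\ \frac{\gamma_i}{q!}\Big)\ \text{ if $q$ is odd},\qquad
(m,c_i)=\Big(q-1,\ -\frac{\nu_i}{a_i(q-1)!}\Big)\ \text{ if $q$ is even}.
$$

Thus $m\ge3$ is odd, and $c_i$ has the sign of $(-1)^{q+1}$. Odd roots are real roots.

### 2.1 The shooting algorithm

We use the formulation of [4, Section 2.3], with the sequence of arcs of $\bar u$. The unknown $\theta$ consists of the initial value of a costate $p_q$, the junction times, $q$ jump parameters $\nu_\tau^j$ for each entry time, and one jump parameter $\nu_\tau$ for each touch time. With $\tilde H=H(u,y,p_q)+\eta_qg^{(q)}(u,y)$, one integrates

$$
\dot y=\tilde H_p,\qquad -\dot p_q=\tilde H_y,\qquad \tilde H_u=0 .
$$

Here $\eta_q=0$ on interior arcs, $g^{(q)}=0$ on boundary arcs, and $u$ is the branch close to $\bar u$. The costate jumps by $-\sum_{j=1}^q\nu^j_\tau g_y^{(j-1)}$ at an entry time and by $-\nu_\tau g_y$ at a touch time. The shooting mapping $\mathcal F(\theta,\mu)$ has two groups of components:

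1. $p_q(T)-\phi_y(y(T))$, the values $g^{(0)},\dots,g^{(q-1)}$ at entry times, and $g,g^{(1)}$ at touch times;
2. the values of $g^{(q)}$ at entry and exit times, taken from the interior side.

The reference solution corresponds to a zero $\bar\theta$ of $\mathcal F(\cdot,0)$, and $\mathcal F$ is $C^\infty$ near $(\bar\theta,0)$. Put

$$
P(t)=\sum_{\tau\text{ entry}}\sum_{j=1}^q\nu_\tau^j\frac{(\tau-t)_+^{q-j}}{(q-j)!}+\sum_{\tau\text{ touch}}\nu_\tau\frac{(\tau-t)_+^{q-1}}{(q-1)!},\qquad R=P+\eta_q ,
$$

where $(\tau-t)_+^0=\mathbf 1_{t<\tau}$. With brackets denoting jumps, the additional conditions of [4, Cor. 2.1] take the following form.

- *Inequality conditions.* We have $g<0$ off the boundary arcs and touch points, and $(-1)^qR^{(q)}\ge0$ inside boundary arcs. Also $(-1)^q[R^{(q-1)}]\ge0$ at touch points and, for even $q$, at entry and exit points.
- *Equality conditions.* We have $[R^{(j)}]=0$ at entry and exit points for $1\le j\le m-1$.

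### 2.2 A change of control

Set $x=-g(y,\mu)$ and $w=x^{(q)}=-g^{(q)}(u,y,\mu)$. By (A1) we can solve for $u=U(w,y,\mu)$ near the reference solution, and take $w$ as the control. Let $F(w,\mu)$ be the cost, and let $K(w,y,p,\mu)$ be $H$ with $u=U$. Consider the system for $\xi=(y,p)$

$$
\dot y=K_p,\qquad -\dot p=K_y,\qquad y(0)=y_0(\mu). \tag{1}
$$

When $p(T)=\phi_y(y(T))$, the $L^2$ gradient of $F$ is $\nabla F=K_w(w,\xi)$.

The constraint $x\ge0$ is affine in $w$. If $w$ changes by $v$, then $x$ changes by the function $k$ such that

$$
k^{(q)}=v,\qquad k(0)=\dots=k^{(q-1)}(0)=0 .
$$

Throughout, $v$ and $k$ are related in this way. Stationarity with a multiplier $\eta$ reads

$$
\nabla F(t)=\int\frac{(t'-t)_+^{q-1}}{(q-1)!}\,d\eta(t'). \tag{2}
$$

**Lemma 2.1.** *For $(\theta,\mu)$ near $(\bar\theta,0)$, put*

$$
\Gamma(t,y)=\sum_{l<q}(-1)^{q-1-l}P^{(q-1-l)}(t)\,g^{(l)}(y),\qquad p=p_q-\Gamma_y .
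$$

*Then $\xi=(y,p)$ is continuous and solves (1). Moreover $p(T)=p_q(T)$ and $K_w(w,\xi)=R$. Along the reference solution, $K_{ww}=a$.*

*Proof.* Let $\tilde f(w,y)=f(U,y)$. We have $g_y^{(l)}\tilde f=g^{(l+1)}$ for $l<q-1$, and $g_y^{(q-1)}\tilde f=-w$. Between junctions the sum therefore telescopes:

$$
\Gamma_t+\Gamma_y\tilde f=-Pw\quad\text{identically in }(w,y).
$$

Differentiation gives $\Gamma_y\tilde f_w=-P$ and, along the trajectory, $\frac d{dt}\Gamma_y=-\Gamma_y\tilde f_y$. In the variable $w$ we have $\tilde H=K(w,y,p_q)-\eta_qw$. Since $\tilde H_u=0$, the costate equation has the same form in both variables. Substituting $p_q=p+\Gamma_y$ gives (1) and $K_w=R$.

The jumps of $\Gamma_y$ are those of $p_q$, and $\Gamma=0$ near $T$. Finally, $\Gamma_y\tilde f$ is affine in $w$, so $K_{ww}=\tilde H_{uu}/(g_u^{(q)})^2$. At the reference solution $\tilde H_{uu}=H_{uu}$, by [4, Remark 2.3]. □

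Let $Q(v)=D^2F(\bar w,0)(v,v)$. The usual formula for the second variation gives

$$
Q(v)=\int_0^Tav^2\,dt+B(v),\qquad |D^2F(w,\mu)(v,v)-Q(v)|\le C(\|w-\bar w\|_\infty+|\mu|)\|v\|_2^2, \tag{3}
$$

where $B$ is a weakly sequentially continuous quadratic form on $L^2$. The Hessian of the Lagrangian at a stationary point is invariant under a change of control. Hence (A4) becomes

$$
\Omega(v):=Q(v)+\sum_{\tau\in\mathcal T}\frac{\nu_\tau k'(\tau)^2}{\bar x''(\tau)}>0\quad\text{if }v\ne0\text{ and }k=0\text{ on }I\cup\mathcal T. \tag{4}
$$

## 3 Zeros of the Singular Shooting Mapping

Write the entry and exit times as $\tau_i+\omega_i\sigma_i$, so that $\sigma_i>0$ shortens the boundary arc. On the $j$-th of the $N+1$ intervals that separate the boundary arcs, the entry terms of $P$ form a polynomial $P_j$ of degree less than $q$, and $P_{N+1}=0$. Let $\zeta$ collect $p(0)$, the polynomials $P_1,\dots,P_N$, and the touch times with their jump parameters. Then $\theta\mapsto(\zeta,\sigma)$ is a change of coordinates, smooth in $(\theta,\mu)$.

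By Lemma 2.1, the trajectory is the continuous solution of (1) with $w=0$ on boundary arcs. On interior arcs, $w$ is the *interior feedback*, defined by $K_w(w,\xi)=P(t)$.

Since $x$ is a polynomial of degree less than $q$ on a boundary arc, the entry conditions may be imposed at the fixed midpoint of the reference arc. This is an invertible linear combination of equations. Call $G(\zeta,\sigma,\mu)$ the first group of components after this change.

**Lemma 3.1.** *The matrix $G_\zeta(\bar\zeta,0,0)$ is invertible.*

*Proof.* Take an element of the kernel, and let $v$ be the corresponding variation of $w$. Then $k=0$ on $I$. At touch points, $k(\tau)=0$ and $k'(\tau)+\bar x''(\tau)\delta\tau=0$. Multiply the linearization of $K_w=P$ by $v$ and integrate over the interior arcs. The polynomials $\delta P_j$ drop out after $q$ integrations by parts, and

$$
Q(v)=\sum_{\tau\in\mathcal T}\big(\delta\nu_\tau\,k(\tau)+\nu_\tau\,\delta\tau\,k'(\tau)\big)=-\sum_{\tau\in\mathcal T}\frac{\nu_\tau k'(\tau)^2}{\bar x''(\tau)} .
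$$

By (4), $v=0$. Hence the variations of the touch times, of $y$ and of $p$ vanish. Then $\delta P=0$ on interior arcs, which gives $\delta\nu_\tau=0$ and $\delta P_j=0$. □

So $G=0$ defines a smooth function $\zeta(\sigma,\mu)$, with a trajectory $(w^\sigma,x^\sigma,\xi^\sigma)$. The shooting equations reduce to $\Phi(\sigma,\mu)=0$, where

$$
\Phi_i(\sigma,\mu)=(x^\sigma_i)^{(q)}(\sigma_i^-),\qquad i=1,\dots,2N .
$$

We call the trajectory with $\sigma=0$ *frozen*, and mark it with a superscript $\circ$. Define

$$
W(\mu)=J^\mu(u^\circ),\qquad b_i(\mu)=D_\mu\Phi_i(0,0)\mu,\qquad \beta_i(\mu)=b_i(\mu)/\gamma_i .
$$

The function $W$ is $C^\infty$. Up to sign, the linear forms $b_i$ are the numerators in the formulas [4, (129)–(130)] for the derivatives of junction times. For $q\ge3$ the denominators of those formulas vanish.

### 3.1 Statement of the result

**Theorem 3.1 (Spurious shooting extremals).** *Assume (A0)–(A4). There is a neighborhood $\Theta$ of $\bar\theta$ with the following properties.*

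(i) *We have*

$$
\Phi_i(\sigma,\mu)=c_i\sigma_i^m+b_i(\mu)+O(|\sigma|^{m+1}+|\sigma||\mu|+|\mu|^2). \tag{5}
$$

*Thus $\bar\theta$ is an isolated zero of $\mathcal F(\cdot,0)$, of corank $2N$ and topological degree $\pm1$.*

(ii) *For all small $\mu$, the mapping $\mathcal F(\cdot,\mu)$ has a zero in $\Theta$. Every such zero satisfies*

$$
c_i\sigma_i^m=-b_i(\mu)+O(|\mu|^{1+1/m}). \tag{6}
$$

(iii) *Fix $\delta>0$. Let $\mu\ne0$ be small enough, with $|b_i(\mu)|\ge\delta|\mu|$ for all $i$. Then the zero in $\Theta$ is unique and its Jacobian is invertible. Its trajectory is feasible and satisfies all the inequality conditions. It violates the equality conditions at every entry and exit point, and it is not a Pontryagin extremal.*

In case (iii), Newton's method converges locally and quadratically to a feasible trajectory that is not an extremal, and no sign test detects this.

### 3.2 Proof of Theorem 3.1

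**Lemma 3.2.** *For small $s\le0$,*

$$
(x_i^\circ)^{(q)}(s)=c_is^m+b_i(\mu)+O(|s|^{m+1}+|s||\mu|+|\mu|^2). \tag{7}
$$

*Put $\varrho=|\sigma|^{m+1}+|\sigma||\mu|+|\mu|^2$. Then (5) holds, $\zeta(\sigma,\mu)-\zeta(0,\mu)=O(\varrho)$, and uniformly in time*

$$
\xi^\sigma-\xi^\circ=O(\varrho),\qquad
w^\sigma-w^\circ=\sum_i\omega_i^q\big(c_is^m+b_i(\mu)\big)(\mathbf 1_{s<\sigma_i}-\mathbf 1_{s<0})+O(\varrho). \tag{8}
$$

*In the $i$-th term, $s=\omega_i(t-\tau_i)$.*

*Proof.* Near $\tau_i$, continue $P$ from the interior side as a polynomial. Let $\varphi_i^\mu(s)$ be $\omega_i^q$ times the interior feedback, evaluated along the frozen trajectory on both sides of $\tau_i$.

Take first $\mu=0$. By (2), $(-1)^qR^{(q)}=\eta$, while $R=P$ on the interior side. Hence for $s>0$

$$
\omega_i^q(R-P)=(-1)^q\Big(\nu_i\frac{s^{q-1}}{(q-1)!}+\rho(\tau_i)\frac{s^q}{q!}\Big)+O(s^{q+1}).
$$

On that side $K_w(0,\bar\xi)=R$, and the feedback solves $K_w(w,\bar\xi)=P$. Therefore $\varphi^0_i(s)=c_is^m+O(s^{m+1})$ for $s>0$.

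It follows that, for $s>0$, $\bar\xi$ solves the interior equation up to a defect $O(s^m)$. So it differs by $O(s^{m+1})$ from the smooth continuation of the interior arc. The feedback along this continuation thus has the same expansion $c_is^m+O(s^{m+1})$. Being smooth, it has this expansion for $s<0$ as well, where it equals $\varphi_i^0$.

The function $\varphi_i^\mu(s)$ is smooth in $(s,\mu)$ on each side of $s=0$, and $\varphi_i^\mu(0)=\Phi_i(0,\mu)$. Hence it equals the right-hand side of (7) on both sides. This proves (7).

Now move the junctions by $\sigma$, keeping $\zeta=\zeta(0,\mu)$. The frozen trajectory solves the new system up to a defect. This defect is supported between $s=0$ and $s=\sigma_i$, where it is bounded by $C|\varphi_i^\mu|$. Its $L^1$ norm is $O(\varrho)$, so Gronwall's lemma gives $G(\zeta(0,\mu),\sigma,\mu)=O(\varrho)$.

By Lemma 3.1, $\zeta(\sigma,\mu)-\zeta(0,\mu)=O(\varrho)$. A second use of Gronwall's lemma gives $\xi^\sigma-\xi^\circ=O(\varrho)$. Evaluating the feedback yields (8) and $\Phi_i=\varphi_i^\mu(\sigma_i)+O(\varrho)$, which is (5). □

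*Proof of Theorem 3.1.* The map $\sigma\mapsto(c_i\sigma_i^m)_i$ has an isolated zero of degree $\pm1$, because $m$ is odd. Its derivative at $0$ vanishes, because $m\ge3$. Together with Lemma 3.1 and (5), this gives (i).

For $M$ large and $\mu$ small, $\Phi_i$ has opposite signs on the two faces $\sigma_i=\pm M|\mu|^{1/m}$ of the corresponding cube. The Poincaré–Miranda theorem gives a zero. By (5), any small zero satisfies $|\sigma|\le C|\mu|^{1/m}$, and then (6). This proves (ii).

In case (iii), condition (6) confines the zeros to a product of intervals on which every $|\sigma_i|$ is comparable to $|\mu|^{1/m}$. Since $\Phi$ is smooth, (5) gives on this box

$$
D_\sigma\Phi=\operatorname{diag}(mc_i\sigma_i^{m-1})+O(|\mu|).
$$

The diagonal entries have fixed signs and size $|\mu|^{1-1/m}$. Hence every average of these matrices is invertible. So the zero is unique, and the Jacobian of $\mathcal F$ is invertible there.

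Let $\hat x$ correspond to this zero. Near $\tau_i$, its interior arc solves a smooth differential equation whose data are within $O(|\mu|)$ of the reference data. Therefore

$$
\hat x_i^{(q+1)}(s)=mc_is^{m-1}+O(|s|^m+|\mu|)\qquad(s\le\sigma_i). \tag{9}
$$

We also have $\hat x_i^{(q)}(\sigma_i)=0$ and $|\mu|\le C|\sigma_i|^m$. Since $m$ is odd, $\sigma_i^m-s^m\ge c(\sigma_i-s)\max(|s|,|\sigma_i|)^{m-1}$ for $s<\sigma_i$, with $c>0$.

Integrating (9), we find that $\hat x_i^{(q)}(s)$ has the sign of $-c_i$, that is of $(-1)^q$, on an interval $[-s_0,\sigma_i)$. Here $s_0>0$ does not depend on $\mu$. On this interval

$$
\hat x_i(s)=(-1)^q\int_s^{\sigma_i}\frac{(s'-s)^{q-1}}{(q-1)!}\,\hat x_i^{(q)}(s')\,ds'>0 .
$$

Elsewhere on interior arcs, positivity follows from $\hat x\to\bar x$ in $C^2$ and $\bar x''(\tau)>0$ at touch points. The other inequality conditions are strict at $\bar\theta$ by (A3), so they persist.

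Finally, (9) gives $\hat x_i^{(q+1)}(\sigma_i^-)\ne0$. Thus $\hat w$ is continuous at the junction, but its derivative is not. Since $R=K_w(\hat w,\xi)$ with $\xi\in C^1$, we get $[R']\ne0$. The right-hand side of (2) is $C^1$ for every measure, because $q\ge3$. So $\nabla F=R$ cannot satisfy (2). □

## 4 Sensitivity Analysis

We first introduce the problem that governs a junction. For $\beta\in\mathbb R$ put

$$
Y_\beta(s)=\frac{s^{2q}}{(2q)!}+\beta\frac{s^q}{q!},\qquad
E_\beta(\kappa)=\frac12\int_{\mathbb R}(\kappa^{(q)})^2\,ds+\int_0^\infty\kappa\,ds+\beta\kappa^{(q-1)}(0).
$$

Let $\mathcal K_\beta$ be the set of $\kappa\in H^q_{\rm loc}(\mathbb R)$ with $\kappa^{(q)}\in L^2(\mathbb R)$, nonnegative and integrable on $[0,\infty)$, and such that

$$
\kappa\ge-Y_\beta\ \text{ on }(-\infty,0]\quad\text{if $q$ is odd},\qquad
\kappa(0)=\kappa'(0)=0\quad\text{if $q$ is even}.
$$

The *junction problem* is $e(\beta)=\min_{\mathcal K_\beta}E_\beta$.

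We also define a *shooting profile* $\hat\kappa_\beta$. For even $q$ it is $0$. For odd $q$, put $Z_\beta=Y_\beta^{(q)}$, and let $\kappa^\sigma$ be the function that vanishes for large $s$ and has $q$-th derivative $Z_\beta(\mathbf 1_{s<\sigma}-\mathbf 1_{s<0})$. Then $\hat\kappa_\beta$ is $\kappa^\sigma$ at the root $\sigma=-(q!\beta)^{1/q}$ of $Z_\beta$. Set $\hat e(\beta)=E_\beta(\hat\kappa_\beta)$.

**Proposition 4.1.** (i) *The junction problem has a unique solution $\kappa_\beta$. We have $\kappa_0=0$ and, with $\pm$ the sign of $\beta$,*

$$
\kappa_\beta(s)=\beta^2\kappa_{\pm1}(s/|\beta|^{1/q}),\qquad e(\beta)=e(\pm1)|\beta|^{2+1/q}.
$$

(ii) *There is a least $S(\beta)\ge0$ such that $\kappa_\beta=0$ on $[S(\beta),\infty)$. We have $S(\beta)=S(\pm1)|\beta|^{1/q}$, and both $S(1)$ and $S(-1)$ are positive.*

(iii) *For $\beta\ne0$ we have $e(\beta)<\hat e(\beta)$. Moreover $\hat e=0$ for even $q$, and for odd $q$*

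$$
\hat e(\beta)=\frac{q^2}{(q+1)(2q+1)}\,\beta^2(q!\beta)^{1/q}.
$$

For a family $\kappa=(\kappa_1,\dots,\kappa_{2N})$ of profiles, define the layer of width $\varepsilon$ by

$$
\Lambda_\varepsilon[\kappa](t)=\varepsilon^q\sum_i\omega_i^q\gamma_i\,\kappa_i^{(q)}\big(\omega_i(t-\tau_i)/\varepsilon\big).
$$

Write $\kappa_{\beta(\mu)}$ for the family $(\kappa_{\beta_i(\mu)})_i$. For $r>0$, let

$$
V(\mu)=\inf\{J^\mu(u):\ u\text{ feasible for }(\mathcal P^\mu),\ \|u-\bar u\|_\infty\le r\}.
$$

**Theorem 4.1 (Fractional sensitivity).** *Assume (A0)–(A4), and fix $r>0$ small enough. For small $\mu$ the infimum is attained. Any minimizers $u^\mu$ converge uniformly to $\bar u$ as $\mu\to0$, and the following hold.*

(i) *The value satisfies*

$$
V(\mu)=W(\mu)+\sum_{i=1}^{2N}a_i\gamma_i^2\,e(\beta_i(\mu))+o(|\mu|^{2+1/q}).
$$

(ii) *In $L^2(0,T)$,*

$$
u^\mu=u^\circ-\frac{\Lambda_1[\kappa_{\beta(\mu)}]}{g_u^{(q)}(\bar u,\bar y)}+o(|\mu|^{1+1/(2q)}).
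$$

(iii) *The midpoint of each boundary arc of $\bar u$ lies in a boundary arc of $u^\mu$. The endpoints of these arcs are $\tau_i+\omega_i\sigma_i^\mu$, with*

$$
\sigma_i^\mu=S(\beta_i(\mu))+o(|\mu|^{1/q}).
$$

**Corollary 4.1 (Error of the shooting algorithm).** *Under the same assumptions, let $\hat u$ be the control given by any zero of $\mathcal F(\cdot,\mu)$ in $\Theta$. Then*

$$
J^\mu(\hat u)-V(\mu)=\sum_ia_i\gamma_i^2(\hat e-e)(\beta_i(\mu))+o(|\mu|^{2+1/q}),
$$

$$
\big\|g_u^{(q)}(\bar u,\bar y)(\hat u-u^\mu)\big\|_2^2=\sum_i\gamma_i^2\big\|\hat\kappa^{(q)}_{\beta_i(\mu)}-\kappa^{(q)}_{\beta_i(\mu)}\big\|^2_{L^2(\mathbb R)}+o(|\mu|^{2+1/q}).
$$

*Both quantities are positive and of exact order $|\mu|^{2+1/q}$ as $\mu\to0$ in a cone $\max_i|b_i(\mu)|\ge\delta|\mu|$. If some form $b_i$ is not zero, then $V$ is not of class $C^{2,\alpha}$ near $0$ for any $\alpha>1/q$.*

**Remark 4.1.** Compare (6) with Theorem 4.1(iii), along a direction with $b_i(\mu)\ne0$. The true junction moves into the arc for both $\mu$ and $-\mu$. The computed junction moves in opposite directions for $\mu$ and $-\mu$. For even $q$, it moves by an amount of order $|\mu|^{1/(q-1)}$, which is negligible against the true displacement.

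### 4.1 The junction problem (Proof of Prop. 4.1)

We use the scaled Sobolev inequality, valid for $k\ge0$ on $[0,h]$ and $j<q$:

$$
|k^{(j)}(0)|\le C\Big(h^{-j-1}\int_0^hk\,ds+h^{q-j-1/2}\|k^{(q)}\|_{L^2(0,h)}\Big). \tag{10}
$$

(i) The set $\mathcal K_\beta$ is convex. It is nonempty, since it contains $0$ for even $q$ and a large bump for odd $q$. By (10) with $h$ large, a minimizing sequence has $\|\kappa^{(q)}\|_2$ and $\int_0^\infty\kappa$ bounded. It is therefore bounded in $H^q_{\rm loc}$, and a weak limit is a minimizer.

By strict convexity in $\kappa^{(q)}$, two minimizers differ by a polynomial. This polynomial is integrable on $(0,\infty)$, so it is zero. Since $E_0\ge0$, we have $\kappa_0=0$. The remaining formulas follow by scaling.

(ii) For $\chi\in C_c^\infty(0,\infty)$, both variations $\pm\chi\kappa_\beta$ are admissible. So Lemma A.1 applies on $(0,\infty)$. Taking $h=1$ there shows that $\kappa_\beta$ vanishes for large $s$.

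Let $\beta=\pm1$, and suppose that $\kappa_\beta=0$ on $[0,\infty)$. Take a cutoff $\chi\ge0$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$
\psi(s)=\chi(s/h)\big(s^2-\beta s^{q-1}\big)\ \ (q\text{ even}),\qquad
\psi(s)=\chi(s/h)\big(1-\beta(s/M)^{q-1}\big)\ \ (q\text{ odd}).
$$

In the odd case choose $M$ so that $\kappa_\beta+Y_\beta\ge cs^{2q}$ for $s\le-M$, with $c>0$. This is possible because $\kappa_\beta(s)=O(|s|^{q-1/2})$.

For small $h$, small positive multiples of $\psi$ are admissible variations. Since $\kappa_\beta^{(q)}\psi^{(q)}=0$, the derivative of $E_\beta$ in the direction $\psi$ is $\int_0^\infty\psi+\beta\psi^{(q-1)}(0)$. The second term is negative and independent of $h$, and the first tends to $0$ with $h$. This contradicts minimality, so $S(\pm1)>0$.

(iii) For even $q$, the function $0$ is admissible, and it is not optimal by (ii). For odd $q$, integration by parts gives

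$$
E_\beta(\kappa^\sigma+\psi)=-\frac12\int_0^\sigma Z_\beta^2+\sum_{j<q}(-1)^jZ_\beta^{(j)}(\sigma)\psi^{(q-1-j)}(\sigma)+\int_\sigma^\infty\psi+\frac12\int_{\mathbb R}(\psi^{(q)})^2. \tag{11}
$$

Let $\sigma$ be the root of $Z_\beta$. Taking $\psi=0$ gives the formula for $\hat e$. The function $\hat\kappa_\beta+Y_\beta\mathbf 1_{s<0}$ vanishes for large $s$, and its $q$-th derivative is $Z_\beta\mathbf 1_{s<\sigma}\le0$. Since $q$ is odd, it is nonnegative. Hence $\hat\kappa_\beta\in\mathcal K_\beta$.

If $\beta\ne0$, then $Z_\beta'(\sigma)>0$. Take $\psi(s)=\psi_1((s-\sigma)/h)$, where $\psi_1\ge0$ is a test function with $\psi_1^{(q-2)}(0)>0$. The linear part of (11) is then

$$
-Z_\beta'(\sigma)\psi_1^{(q-2)}(0)h^{2-q}+O(h^{3-q}),
$$

which is negative for small $h$. So $\hat\kappa_\beta$ is not optimal. □

### 4.2 Proof of Theorem 4.1 and Corollary 4.1

Put $\varepsilon=|\mu|^{1/q}$. It suffices to argue along sequences $\mu\to0$ for which $\beta_i(\mu)/\varepsilon^q$ has a limit $\bar\beta_i$. Indeed, by scaling, $e$, $\hat e$, $S$ and the $L^2$-valued maps $\beta\mapsto\kappa_\beta^{(q)}$ and $\beta\mapsto\hat\kappa_\beta^{(q)}$ are continuous. Also $\Lambda_1[\kappa_{\varepsilon^q\beta}]=\Lambda_\varepsilon[\kappa_\beta]$.

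We work in the ball $\mathcal B=\{w:\|w-\bar w\|_\infty\le r_0\}$, with $r_0$ small. For $w\in\mathcal B$ put

$$
v=w-w^\circ,\qquad k=x-x^\circ,\qquad \kappa_i^\varepsilon(s)=\gamma_i^{-1}\varepsilon^{-2q}k_i(\varepsilon s).
$$

Note that $\|w^\circ-\bar w\|_\infty=O(|\mu|)$. Integrating (7) gives, for small $s\le0$,

$$
x_i^\circ(s)=\frac{c_i\,m!}{(m+q)!}s^{m+q}+b_i(\mu)\frac{s^q}{q!}+O\big(|s|^{m+q+1}+|\mu||s|^{q+1}+|\mu|^2|s|^q\big). \tag{12}
$$

The first term is positive for $s<0$. For odd $q$, it follows that $\gamma_i^{-1}\varepsilon^{-2q}x_i^\circ(\varepsilon s)\to Y_{\bar\beta_i}(s)$ locally uniformly on $s\le0$. Outside fixed neighborhoods of the $\tau_i$ we have $x^\circ\ge0$, by (A3).

**Lemma 4.1.** *For $w\in\mathcal B$,*

$$
\begin{aligned}
F(w,\mu)-W(\mu)={}&\int_I\rho^\circ k\,dt+\sum_{\tau\in\mathcal T}\nu_\tau^\circ k(\tau^\circ)+\sum_i\nu_ik_i(0)+\sum_i\sum_{j<q}d_{ij}k_i^{(j)}(0)\\
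&+\tfrac12Q(v)+O\big((\|v\|_\infty+|\mu|)\|v\|_2^2\big).
\end{aligned} \tag{13}
$$

*Here $\rho^\circ,\nu_\tau^\circ,\tau^\circ,d_{ij}$ are within $O(|\mu|)$ of $\rho,\nu_\tau,\tau,0$ respectively, and $d_{i,q-1}=a_ib_i(\mu)+O(|\mu|^2)$.*

*Proof.* Use Taylor's formula at $w^\circ$ and (3). The gradient at $w^\circ$ is $R$. It equals $P$ on interior arcs and is smooth in $(t,\mu)$ on $I$. Integrating $\int Rv$ by parts $q$ times gives the four linear terms, with coefficients smooth in $\mu$. At $\mu=0$ their sum is $\int k\,d\eta$, by (2).

The coefficient $d_{i,q-1}$ is $\omega_i^q$ times the interior limit of $R$ at $\tau_i$ minus its boundary limit. Since $R=K_w$ and $\xi^\circ$ is continuous, it equals $a_i\Phi_i(0,\mu)+O(|\mu|^2)$. □

If $\kappa_i^\varepsilon\to\kappa_i$ in $C^{q-1}_{\rm loc}$, then the terms with $j\le q-2$ are $O(\varepsilon^{2q+2})$, and

$$
\sum_{j<q}d_{ij}k_i^{(j)}(0)=\varepsilon^{2q+1}\big(a_i\gamma_i^2\bar\beta_i\kappa_i^{(q-1)}(0)+o(1)\big). \tag{14}
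$$

**Lemma 4.2.** *Let the profiles $\kappa_i$ vanish for large $s$ and satisfy $\kappa_i^{(q)}\in L^2(\mathbb R)$. Suppose that:*

- *$\|v\|_\infty\to0$, and $v=\Lambda_\varepsilon[\kappa]+o(\varepsilon^{q+1/2})$ in $L^2$;*
- *$k$ vanishes on $I$ outside an $O(\varepsilon)$-neighborhood of the $\tau_i$;*
- *all the numbers $\nu_ik_i(0)$ and $k(\tau^\circ)$ are $o(\varepsilon^{2q+1})$.*

*Then*

$$
F(w,\mu)-W(\mu)=\varepsilon^{2q+1}\Big(\sum_ia_i\gamma_i^2E_{\bar\beta_i}(\kappa_i)+o(1)\Big).
$$

*Proof.* Integrating from a point where $\kappa_i^\varepsilon$ and $\kappa_i$ vanish identically, we get $\kappa_i^\varepsilon\to\kappa_i$ in $H^q_{\rm loc}$. The functions $\varepsilon^{-q-1/2}v$ concentrate at the $\tau_i$ and tend weakly to $0$. Hence $B(v)=o(\varepsilon^{2q+1})$. Now use (13), (14) and $\rho(\tau_i)=a_i\gamma_i$. □

**Lemma 4.3.** *The infimum of $F(\cdot,\mu)$ over feasible $w\in\mathcal B$ is at most*

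$$
W(\mu)+\varepsilon^{2q+1}\Big(\sum_ia_i\gamma_i^2e(\bar\beta_i)+o(1)\Big).
$$

*Proof.* Choose $\kappa_i\in\mathcal K_{\bar\beta_i}$ strict in the sense of Lemma A.3. Let $0\le\chi\le1$ be a cutoff equal to $1$ near $0$, with small support. Put $k_i(s)=\gamma_i\varepsilon^{2q}\kappa_i(s/\varepsilon)\chi(s)$ near each $\tau_i$, and $k=0$ elsewhere.

Where $\chi$ is not constant, $\varepsilon^{2q}\kappa_i(s/\varepsilon)$ is a polynomial with coefficients $O(\varepsilon^{q+1})$. So $v=\Lambda_\varepsilon[\kappa]+O(\varepsilon^{q+1})$ uniformly, and Lemma 4.2 applies.

We check feasibility. On $I$ we have $x=k\ge0$. On the interior side, within the support of the cutoff, (12) gives

$$
\gamma_i^{-1}\varepsilon^{-2q}x_i^\circ(\varepsilon s)\ge c\,\varepsilon^{m-q}|s|^{m+q}-C|s|^q ,\qquad c>0 .
$$

This dominates $|\kappa_i(s)|\le C(1+|s|)^{q-1}$ for $s\le-M$, with $M$ fixed. It remains to consider $[-M,0]$.

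For odd $q$, the rescaled function $x$ converges uniformly there to $\kappa_i+Y_{\bar\beta_i}>0$. For even $q$, we have $\kappa_i(s)\ge C|s|^q$ near $0$, because $\kappa_i''(0)>0$ and $q\ge4$. The factor $\varepsilon^{m-q}=\varepsilon^{-1}$ handles the rest of $[-M,0]$.

So $w$ is feasible for small $\varepsilon$. Lemma A.3 concludes the proof. □

**Lemma 4.4.** *For $r_0$ small and $\mu$ small, $F(\cdot,\mu)$ attains its minimum over feasible $w\in\mathcal B$. Any minimizers $w^\mu$ converge uniformly to $\bar w$ and satisfy*

$$
D:=\|v\|_2^2+\int_Ik\,dt+\sum_{\tau\in\mathcal T}k(\tau^\circ)+\sum_i\nu_ik_i(0)\le C\varepsilon^{2q+1}. \tag{15}
$$

*All the terms of $D$ are nonnegative.*

*Proof.* By (3), $F(w,\mu)-\frac12B(w)$ is convex on $\mathcal B$, and it is continuous in $L^2$. So $F$ is weakly lower semicontinuous on $\mathcal B$. The control $\bar w+r_0/2$ gives $x\ge c>0$ for all small $\mu$. Hence a minimizer exists.

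Let $w\in\mathcal B$ be feasible. Then $k=x\ge0$ on $I$. At a touch time $\tau^\circ$ we have $x=k\ge0$ and $x'=k'$. Expanding $x\ge0$ at the point $\tau^\circ-k'(\tau^\circ)/\bar x''(\tau)$ gives

$$
\nu_\tau^\circ k(\tau^\circ)\ge\frac{\nu_\tau k'(\tau)^2}{2\bar x''(\tau)}-C(\|v\|_\infty+|\mu|)\|v\|_2^2 . \tag{16}
$$

Apply (16) to a fraction $1-\vartheta$ of the touch terms in (13). The right-hand side of (13), without the terms $d_{ij}$, is then at least

$$
\int_I\rho^\circ k+\vartheta\sum_\tau\nu_\tau^\circ k(\tau^\circ)+\sum_i\nu_ik_i(0)+\tfrac12\Omega(v)-C(\vartheta+r_0)\|v\|_2^2 .
$$

We bound $\Omega(v)$ from below by Lemma A.2, using

$$
\int_Ik^2\le Cr_0\int_Ik,\qquad k(\tau)^2\le Cr_0\big(k(\tau^\circ)+\|v\|_2^2\big).
$$

Choosing first $\vartheta$ and then $r_0$ small, we obtain the lower bound $\alpha D$, with $\alpha>0$. By (10) with $h=M\varepsilon$, the terms $d_{ij}$ are bounded in absolute value by

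$$
CM^{-q}\int_Ik+CM^{1/2}\varepsilon^{q+1/2}\|v\|_2 .
$$

For $M$ large this yields $F-W\ge\frac\alpha2D-C\varepsilon^{2q+1}$. With Lemma 4.3, we get (15).

Uniform convergence follows from the classical argument for Lipschitz continuity of controls [10]. The strictly feasible control $\bar w+r_0/2$ provides a multiplier $\eta^\mu\ge0$ of uniformly bounded mass. The corresponding right-hand side $R^\mu$ of (2) is therefore uniformly Lipschitz.

For almost every $t$, $w^\mu(t)$ minimizes the strongly convex function $w\mapsto K(w,\xi^\mu(t))-R^\mu(t)w$ over $|w-\bar w(t)|\le r_0$. Since $\xi^\mu$, $R^\mu$ and $\bar w$ are uniformly Lipschitz, so is $w^\mu$. By (15), $w^\mu\to\bar w$ in $L^2$, and hence uniformly. □

For $r$ small, the controls with $\|u-\bar u\|_\infty\le r$ correspond to elements of $\mathcal B$. By Lemma 4.4, they include the minimizers over $\mathcal B$ once $\mu$ is small. So both minimization problems have the same value and the same solutions. The bound defining $\mathcal B$ is inactive, so $w^\mu$ satisfies (2).

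*Proof of Theorem 4.1.* Take $w=w^\mu$.

*Step 1: limits.* By (15) and (10), a subsequence of $\kappa_i^\varepsilon$ converges weakly in $H^q_{\rm loc}$, and hence in $C^{q-1}_{\rm loc}$, to some $\kappa_i$. This limit is nonnegative and integrable on $[0,\infty)$, and $\kappa_i^{(q)}\in L^2(\mathbb R)$. For odd $q$, the inequality $k\ge-x^\circ$ and (12) give $\kappa_i\ge-Y_{\bar\beta_i}$ on $s\le0$.

For even $q$, (15) gives $\kappa_i^\varepsilon(0)\le C\varepsilon$. So $\kappa_i(0)=0$ and $\kappa_i'(0)\ge0$. By (12),

$$
\kappa_i^\varepsilon(s)\ge-C\big(|s|^{2q-1}/\varepsilon+|s|^q\big)\quad\text{for bounded }s\le0 .
$$

Take $s=-M\varepsilon$, divide by $\varepsilon$ and pass to the limit. This gives $M\kappa_i'(0)\le C$ for every $M>0$, so $\kappa_i'(0)=0$. In both cases $\kappa_i\in\mathcal K_{\bar\beta_i}$.

We may also assume that $\tilde v=\varepsilon^{-q-1/2}v$ converges weakly in $L^2$ to some $v_\infty$. By (15), the corresponding function $k_\infty$ vanishes on $I\cup\mathcal T$.

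*Step 2: lower bound.* Put $z=\tilde v-v_\infty-\varepsilon^{-q-1/2}\Lambda_\varepsilon[\kappa]$. Then $z$ tends weakly to $0$, and so does each rescaled function $\varepsilon^{1/2}z_i(\varepsilon s)$. All cross terms in $\int a\tilde v^2$ therefore vanish in the limit. Since $B(\tilde v)\to B(v_\infty)$,

$$
Q(\tilde v)=Q(v_\infty)+\sum_ia_i\gamma_i^2\int_{\mathbb R}(\kappa_i^{(q)})^2+\int_0^Taz^2+o(1).
$$

Put

$$
\Delta=\varepsilon^{-2q-1}\int_I\rho^\circ k-\sum_ia_i\gamma_i^2\int_0^\infty\kappa_i .
$$

Fatou's lemma gives $\liminf\Delta\ge0$. From (13), (14), (16) and $\nu_ik_i(0)\ge0$, we obtain

$$
\frac{V(\mu)-W(\mu)}{\varepsilon^{2q+1}}\ge\frac12\Omega(v_\infty)+\sum_ia_i\gamma_i^2E_{\bar\beta_i}(\kappa_i)+\frac12\int_0^Taz^2+\Delta+o(1).
$$

Compare this with Lemma 4.3, and use (4) and Proposition 4.1(i). We obtain (i), together with

$$
v_\infty=0,\qquad \kappa_i=\kappa_{\bar\beta_i},\qquad \|z\|_2\to0,\qquad \Delta\to0. \tag{17}
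$$

Thus $v=\Lambda_\varepsilon[\kappa_{\bar\beta}]+o(\varepsilon^{q+1/2})$ in $L^2$. Because the layers concentrate, $\|v\|_1=o(\varepsilon^{q+1/2})$. Hence $\|y^\mu-y^\circ\|_\infty=o(\varepsilon^{q+1/2})$. Since $u=U(w,y,\mu)$ and $U_w=-1/g_u^{(q)}$, statement (ii) follows.

*Step 3: junction times.* Put $A_0(\xi)=K_w(0,\xi)$. Let $A_{j+1}$ be the derivative of $A_j$ along the vector field (1) with $w=0$. On $I$ we have $(-1)^qA_q(\bar\xi)=\rho$.

Along the perturbed solution, $\frac d{dt}A_j(\xi^\mu)-A_{j+1}(\xi^\mu)$ is a bounded multiple of $w^\mu$. Also $K_w=A_0+\tilde aw^\mu$ on $I$, where $\tilde a\to a$ uniformly. For $\psi\in H^q$ compactly supported inside $I$, integrating by parts $q$ times gives

$$
\int\nabla F\,\psi^{(q)}=\int\Big(\tilde aw^\mu\psi^{(q)}+w^\mu\sum_{j<q}r_j\psi^{(j)}+(-1)^qA_q(\xi^\mu)\psi\Big).
$$

The coefficients $r_j$ are uniformly bounded, and $(-1)^qA_q(\xi^\mu)\to\rho$ uniformly on $I$. By (2), the left-hand side is $\int\psi\,d\eta^\mu$. It vanishes for $\psi=\chi x^\mu$, by complementarity. So Lemma A.1 applies to $x^\mu$ inside $I$, with a constant independent of $\mu$.

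Fix $\delta'>0$. Let $I_\varepsilon$ be $I$ with an interval of length $(S(\bar\beta_i)+\delta')\varepsilon$ removed at each endpoint $\tau_i$. On $I$ we have $w^\mu=v$ and $x^\mu=k$. So (17) and Proposition 4.1(ii) give

$$
\int_{I_\varepsilon}\big((w^\mu)^2+x^\mu\big)=o(\varepsilon^{2q+1}).
$$

By Lemma A.1 with $h=\delta'\varepsilon$, the function $x^\mu$ vanishes at all points of $I_\varepsilon$ at distance at least $\delta'\varepsilon$ from its endpoints. Hence $\sigma_i^\mu\le(S(\bar\beta_i)+2\delta')\varepsilon$.

Conversely, there is $s>S(\bar\beta_i)-\delta'$ such that $x_i^\mu(\varepsilon s)>0$ for small $\varepsilon$. If $\bar\beta_i\ne0$, take such an $s>0$ with $\kappa_{\bar\beta_i}(s)>0$. If $\bar\beta_i=0$, take $s=-\delta'/2$, and use (12) and $\kappa_i^\varepsilon\to0$. This proves (iii). □

*Proof of Corollary 4.1.* Let $v=\hat w-w^\circ$. By (6), the quantity $\varrho$ of Lemma 3.2 is $O(|\mu|^{1+1/m})$, which is $o(\varepsilon^{q+1/2})$.

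For odd $q$ we have $\sigma_i/\varepsilon\to-(q!\bar\beta_i)^{1/q}$. For even $q$ we have $\sigma_i=o(\varepsilon)$. In both cases, (8) gives

$$
v=\Lambda_\varepsilon[\hat\kappa_{\bar\beta}]+o(\varepsilon^{q+1/2})\quad\text{in }L^2 .
$$

The touch times of $\hat x$ and $x^\circ$ differ by $O(\varrho)$, so $k(\tau^\circ)=O(\varrho^2)=o(\varepsilon^{2q+1})$. For even $q$,

$$
k_i(0)=O(|\sigma|^q|\mu|)=O(|\mu|^{2+1/(q-1)})=o(\varepsilon^{2q+1}).
$$

Thus Lemma 4.2 applies and gives $J^\mu(\hat u)$. We pass from $\hat w$ to $\hat u$ as in Step 2. Subtracting the expansions of Theorem 4.1 gives both formulas. Their exact order follows from Proposition 4.1(iii).

Finally, $\hat e$ is odd, so $e(1)+e(-1)<0$. Along a direction where some $b_i\ne0$, the sum $(V-W)(\mu)+(V-W)(-\mu)$ is therefore of exact order $|\mu|^{2+1/q}$. If $V$ were $C^{2,\alpha}$, then $V-W$ would have a vanishing second-order Taylor polynomial, and this sum would be $O(|\mu|^{2+\alpha})$. Hence $\alpha\le1/q$. □

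### 4.3 Constraints of order three

For $q=3$ the junction problem can be solved explicitly. Let $\lambda\approx0.31949$ be the root in $(0,1)$ of $\lambda+1/\lambda=1+\sqrt6$. Put

$$
\alpha_0=\frac3{2\lambda^4+5\lambda^2+2},\qquad \alpha_1=(\lambda^4-1)\alpha_0-1,\qquad
X_0(s)=\frac{s^2(1-s)^2(s^2+\alpha_1s+\alpha_0)}{720}.
$$

Then $X_0>0$ on $(0,1)$, and $X_0^{(j)}(1)=\lambda^{6-j}X_0^{(j)}(0)$ for $j\le4$. The cases $j=2$ and $j=4$ give the values of $\alpha_1$ and $\alpha_0$. The case $j=3$ follows from $z^2-2z-5=0$, where $z=\lambda+1/\lambda$.

Starting at a point $s_1$, place the copies $h^6X_0(\cdot/h)$ on consecutive intervals of lengths $h=L,\lambda L,\lambda^2L,\dots$. Continue by $0$ beyond $S=s_1+L/(1-\lambda)$. This is Robbins' trajectory [15].

Extend it to $s<s_1$ as a $C^2$ function $X$ with $X'''=Z_\beta$. The result is $C^4$ provided that

$$
s_1^2/2=L^2X_0^{(4)}(0),\qquad s_1^3/6+\beta=L^3X_0'''(0).
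$$

These equations have a solution with $s_1\approx-0.65984L$ for $\beta=1$, and one with $s_1\approx0.65984L$ for $\beta=-1$.

We have $X\ge0$. Indeed, $X''(s_1)>0>X'''(s_1)$, and for $h>0$

$$
X(s_1-h)=\tfrac12X''(s_1)h^2-\tfrac16X'''(s_1)h^3+\tfrac1{720}h^4(15s_1^2-6s_1h+h^2)>0 .
$$

The distribution $1-X^{(6)}$ is Lebesgue measure on $(S,\infty)$, plus atoms at the nodes. The first atom has mass $s_1-LX_0^{(5)}(0)\approx s_1+0.69548L>0$. Each later one has mass about $0.527$ times the length of the preceding interval. So $1-X^{(6)}$ is a nonnegative measure carried by $\{X=0\}$.

This measure is the derivative of $E_\beta$ at $\kappa=X-Y_\beta\mathbf 1_{s<0}$. By convexity, $\kappa=\kappa_\beta$. Formula (11) with $\sigma=s_1$ gives its energy. The rounded values are as follows.

| $\beta$ | $L$ | true displacement $S(\beta)$ | shooting displacement | $e(\beta)$ | $\hat e(\beta)$ |
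|---|---|---|---|---|---|
| $+1$ | $4.638$ | $3.755$ | $-1.817$ | $0.398$ | $0.584$ |
| $-1$ | $2.268$ | $4.829$ | $1.817$ | $-0.589$ | $-0.584$ |

The limit profile thus has infinitely many touch points. We have not described the contact set of $u^\mu$ itself inside the layers.

**Remark 4.2.** *The assumptions and the cone of Theorem 3.1(iii) are nonvacuous for every $q\ge3$.* Following [4, Remark 4.2], minimize $\int_0^3(y+u^2/2)\,dt$ plus a linear terminal cost, subject to $y^{(q)}=u$ and $y\ge0$. Let $\bar y=0$ on $[1,2]$. On both outer intervals, in the coordinate $s\in[-1,0]$, let

$$
\bar y=\frac{s^{2q}}{(2q)!}\quad(q\text{ odd}),\qquad \bar y=-\frac{s^{2q}}{(2q)!}-\frac{s^{2q-1}}{(2q-1)!}\quad(q\text{ even}).
$$

Choose the initial state and the terminal cost to match. Then (A0)–(A4) hold, with $a=\rho=1$. Let $\mu$ be the variation of the initial state and of the coefficients of the terminal cost. On each outer interval, the frozen trajectory changes by $s^q$ times an arbitrary polynomial of degree less than $q$. Hence $b_1$ and $b_2$ are linearly independent.

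## A Technical lemmas

**Lemma A.1.** *For each $M\ge1$ there is $\delta>0$ with the following property. Let $x\ge0$ belong to $H^q_{\rm loc}(J)$, where $J$ is an open interval. Suppose that, for every $\chi\in C_c^\infty(J)$ and $\psi=\chi x$,*

$$
\int_J\Big(\tilde a\,x^{(q)}\psi^{(q)}+x^{(q)}\sum_{j<q}r_j\psi^{(j)}+\tilde\rho\,\psi\Big)=0,
$$

*where the coefficients are measurable, $M^{-1}\le\tilde a,\tilde\rho\le M$, and $|r_j|\le M$. If $0<h\le1$, $(t-h,t+h)\subset J$ and*

$$
\int_{t-h}^{t+h}\big(|x^{(q)}|^2+x\big)\le\delta h^{2q+1},
$$

*then $x(t)=0$.*

*Proof.* The rescaled function $h^{-2q}x(t+hs)$ satisfies the same hypotheses, so we may take $t=0$ and $h=1$. Let $\mathcal E(h)=\int_{-h}^h(|x^{(q)}|^2+x)$. Take $0\le\chi\le1$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. The identity gives

$$
\mathcal E(\tfrac12)\le C\|x^{(q)}\|_2\|x\|_{H^{q-1}},
$$

with norms taken on $(-1,1)$. For every $\vartheta>0$, interpolation gives $\|x\|_{H^{q-1}}\le\vartheta\|x^{(q)}\|_2+C_\vartheta\|x\|_1$. Hence

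$$
\mathcal E(\tfrac12)\le C\vartheta\,\mathcal E(1)+CC_\vartheta\,\mathcal E(1)^{3/2}.
$$

Choose first $\vartheta$ and then $\delta$ so that $\mathcal E(1)\le\delta$ implies $\mathcal E(\frac12)\le2^{-2q-1}\delta$. By rescaling and induction, $\mathcal E(2^{-j})\le2^{-j(2q+1)}\delta$ for all $j$. Since $x$ is continuous, $x(0)=0$. □

**Lemma A.2.** *There are $\alpha,M>0$ such that, for all $v\in L^2$,*

$$
\Omega(v)+M\Big(\int_Ik^2+\sum_{\tau\in\mathcal T}k(\tau)^2\Big)\ge\alpha\|v\|_2^2 .
$$

*Proof.* Otherwise there are unit vectors $v_j$ that violate the inequality with $M=j$ and $\alpha=1/j$. A weak limit $v$ satisfies $k=0$ on $I\cup\mathcal T$ and $\Omega(v)\le0$. So $v=0$, by (4). Then (3) gives $\liminf\Omega(v_j)\ge\min a>0$ along the subsequence, a contradiction. □

Call $\kappa\in\mathcal K_\beta$ *strict* if it is $C^\infty$, vanishes near $+\infty$, is a polynomial of degree less than $q$ near $-\infty$, and satisfies

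$$
\kappa+Y_\beta>0\ \text{ on }(-\infty,0]\quad(q\text{ odd}),\qquad \kapp''(0)>0\quad(q\text{ even}).
$$

**Lemma A.3.** *The infimum of $E_\beta$ over strict elements is $e(\beta)$.*

*Proof.* On $(-\infty,-j)$, replace $\kappa_\beta$ by its Taylor polynomial of degree $q-1$ at $-j$. Then mollify with a nonnegative kernel at scale $1/j$. The resulting functions $\psi_j$ vanish beyond a fixed point and are nonnegative on $[1,\infty)$. They converge to $\kappa_\beta$ in $C^{q-1}_{\rm loc}$, and $\psi_j^{(q)}\to\kappa_\beta^{(q)}$ in $L^2(\mathbb R)$.

Taylor's formula gives $|\psi_j(s)|\le C(1+|s|^{q-1/2})$, uniformly in $j$. So $\psi_j+Y_\beta>0$ on a fixed interval $(-\infty,-M]$. Let $\chi\ge0$ be a test function equal to $1$ on $[-M,1]$, and let $\delta_j\downarrow0$ slowly enough.

For odd $q$, the function $\psi_j+\delta_j\chi$ is strict. For even $q$, take

$$
\psi_j+\big(\delta_js^2-\psi_j(0)-\psi_j'(0)s\big)\chi .
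$$

It is strict because, by $C^2$ convergence, $\psi_j(s)-\psi_j(0)-\psi_j'(0)s\ge\kappa_\beta(s)-o(1)s^2$ on $[0,1]$. In both cases the energies converge to $e(\beta)$. □
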